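# Smooth Exact Penalty Functions over Polytopes: a Square-Root Law for Integer Variables with Large Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many linear inequalities are needed to turn a problem in $n$ integer variables, each taking $m\ge 3$ values, into an equivalent continuous problem with a differentiable penalty term. The reformulation may use $k$ additional variables and must be valid for all Lipschitz objectives. We first reduce the question to one about vertices of polytopes. Then, for the values $0,\dots,m-1$ with $m\ge 64n^7$ and $2\le k\le n$, we prove that the answer is $m^{\Theta(\sqrt{n/k})}$. The upper bound is attained by a concave quadratic penalty. For fixed $n$ and $m\to\infty$, a single additional variable requires $\Theta(m^n)$ inequalities, and certain non-uniform sets of values require $m^{n/k-o(1)}$.

**Keywords** nonlinear integer programming, exact penalty functions, extended formulations, lattice points, lower bounds.

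## 1 Introduction

A zero-one problem can be turned into a continuous one by relaxing the variables to the unit cube and penalizing fractional points. The idea is due to Raghavachari [14], and it was extended to nonlinear problems in [8]. Lucidi and Rinaldi [12] showed that several smooth terms can play the role of the penalty. None of them needs additional variables.

For general integer variables, two approaches are discussed in [12]. Binary expansion gives a smooth penalty, but it introduces about $n\log_2 m$ variables when each of the $n$ original ones ranges over $0,\dots,m-1$. The alternative proposed there keeps the original space and penalizes the constraints $x_i\in D_i$ by terms such as

$$\sum_{i=1}^n\ \min_{d\in D_i}\ \log\big(|x_i-d|+\varepsilon\big),$$

which are not differentiable at the feasible points. Obstructions to differentiable exact penalties are classical (see [4, 5]), and here too some additional variables are unavoidable if smoothness is required.

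In this work we determine how far smoothness and low dimension can be combined. Let $D=D_1\times\dots\times D_n$, where each $D_i$ consists of $m\ge3$ integers. Let $\rho(D,k)$ be the least number of linear inequalities in a smooth exact penalty reformulation of $x\in D$ over a polytope, with at most $k$ additional variables. As in [12], only the threshold on the penalty parameter may depend on the objective. Our main result is that, for $D=\{0,\dots,m-1\}^n$,

$$m^{\frac15\sqrt{n/k}}\ \le\ \rho(D,k)\ \le\ m^{9\sqrt{n/k}}\qquad\text{if } 2\le k\le n \text{ and } m\ge 64n^7. \tag{1}$$

For the same sets and fixed $n$, we have $\rho(D,1)=\Theta(m^n)$. Thus the second additional variable lowers the exponent from $n$ to the order of $\sqrt n$. We also give a precise form to the observation in [12] that non-uniformly distributed values are harder to handle. For fixed $n$ there are sets with $\rho(D,k)\ge m^{n/k-o(1)}$, and this exponent is the worst possible when $k$ divides $n$.

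We are not aware of earlier work on this trade-off. Standard tools leave a wide gap: lifting to a paraboloid gives the exponent $\lceil n/k\rceil$, while counting vertices by the Upper Bound Theorem [13] or by Andrews' theorem [1] gives lower bounds with exponent at most $2$. The lower bound in (1) rests on a new estimate for the number of integer vertices of a polyhedron with few facets.

Several ideas are borrowed. Our construction sorts grid points into spheres, as Behrend [3] did. It selects an alternative by a point $(j,j^2)$ in the plane, as in Huchette and Vielma [10]. It balances the size of the blocks against their number, as in depth-three circuits for parity (see [9]). The lower bound uses Lenstra's distinction between flat and wide bodies [11], together with lattice point estimates from [7]. Real grids with only polylogarithmically many points in convex position were constructed in [6]. We prove an integer variant with an explicit dependence on $n$.

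In Section 2 we characterize the polytopes that admit a smooth exact penalty. In Section 3 we construct quadratic penalties. In Section 4 we bound the number of integer vertices of a polyhedron. In Section 5 we derive the lower bounds and discuss their limits.

## 2 A General Equivalence Result for Smooth Penalties

The problem to be reformulated is

$$\min\{f(x):\ x\in T,\ x\in D\}, \tag{2}$$

where $D\subset\mathbb Z^n$ is finite, $T$ is a compact set meeting $D$, and $f$ is Lipschitz on $T$. This corresponds to the exponent $\alpha=1$ in [12]. Given a polytope $Q\subset\mathbb R^n\times\mathbb R^k$ and $\varepsilon>0$, we compare (2) with

$$\min\{f(x)+\varphi(x,y,\varepsilon):\ x\in T,\ (x,y)\in Q\}. \tag{3}$$

We call $\varphi$ *smooth* if, for each $\varepsilon$, it is differentiable in $(x,y)$ on an open set containing $Q$. We call it *exact for $(f,T)$* if, for all sufficiently small $\varepsilon$, the $x$-components of the minimum points of (3) are precisely the minimum points of (2). We call it *exact* if this holds for all $f$ and $T$ as above.

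Then $\rho(D,k)$ is the least number of inequalities describing a polytope $Q\subset\mathbb R^{n+k'}$, $k'\le k$, that admits a smooth exact penalty. An equation counts as two inequalities. Below, $\|\cdot\|$ is the Euclidean norm, while distances and Lipschitz constants refer to the norm $\|\cdot\|_1$.

The first lemma is the usual error bound argument.

**Lemma 1** *Let $Q$ be compact, and let $\Phi:Q\to\mathbb R$ satisfy the following:*

*(i) there is $\gamma>0$ such that $\Phi(x,y)\ge\gamma\operatorname{dist}(x,D)$ on $Q$;*

*(ii) for every $z\in D$ there is $y$ with $(z,y)\in Q$ and $\Phi(z,y)=0$.*

*Then $\varphi=\Phi/\varepsilon$ is exact.*

**Proof.** Put $W=D\cap T$. There is $\kappa$ such that $\operatorname{dist}(x,W)\le\kappa\operatorname{dist}(x,D)$ for all $x\in T$. Indeed, the two distances agree if a point of $D$ nearest to $x$ lies in $W$. Otherwise, $\operatorname{dist}(x,D)$ is at least the positive distance between $D\setminus T$ and $T$, while $\operatorname{dist}(x,W)\le\operatorname{diam}T$.

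Let $f^\star$ be the optimal value of (2), and let $L$ be a Lipschitz constant of $f$. Every feasible point of (3) satisfies

$$f(x)+\Phi(x,y)/\varepsilon\ \ge\ f^\star+(\gamma/\varepsilon-L\kappa)\operatorname{dist}(x,D).$$

Suppose that $\gamma/\varepsilon>L\kappa$. By (ii), the value $f^\star$ is attained above every minimum point of (2). Conversely, a point attaining it has $x\in W$ and, since $\Phi\ge0$, also $f(x)\le f^\star$. □

**Theorem 1** *For a polytope $Q\subset\mathbb R^n\times\mathbb R^k$, the following are equivalent:*

*a) $Q$ admits a smooth exact penalty;*

*b) $Q$ admits a smooth penalty that is exact for all objectives $\|x-p\|^2$, $p\in\mathbb R^n$, when the constraint $x\in T$ is omitted;*

*c) every point of $D$ is the $x$-component of a vertex of $Q$.*

**Proof.** To obtain b) from a), take for $T$ a box containing $D$ and the projection of $Q$.

Assume b), and fix $z\in D$. Let $p_0=z$ and $p_i=z+e_i/3$ for $i=1,\dots,n$, where the $e_i$ are the unit vectors. Each function $f_i(x)=\|x-p_i\|^2$ has $z$ as its only minimum point on $D$. Fix $\varepsilon$ small enough for all these $n+1$ objectives. Let $y$ minimize $\varphi(z,\cdot,\varepsilon)$ on the nonempty set $\{y:(z,y)\in Q\}$. Then $(z,y)$ solves (3) for every $f_i$.

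Let $F$ be the face of $Q$ having $(z,y)$ in its relative interior. For every direction $(d,d')$ parallel to $F$, we have

$$2(z-p_i)^\top d+\nabla\varphi(z,y,\varepsilon)^\top(d,d')=0,\qquad i=0,\dots,n.$$

Subtracting the equation for $i=0$ from the others gives $d=0$. Hence $x=z$ on all of $F$, and any vertex of $F$ proves c).

Assume c), and choose a vertex $v_z$ above each $z\in D$. Let $g_z$ be an affine function that vanishes at $v_z$ and is positive on the rest of $Q$. There is $\gamma>0$ such that $g_z(x,y)\ge\gamma\|x-z\|_1$ at all vertices of $Q$, for all $z$. By convexity, this holds on $Q$. Moreover, apart from one point of $D$ nearest to $x$, all points of $D$ are at distance at least $1/2$ from $x$. Therefore the polynomial $\Phi=\prod_{z\in D}g_z$ satisfies the assumptions of Lemma 1, and a) follows. □

Three collinear points cannot all be vertices of a polytope. Hence, if some $D_i$ has three elements, no smooth exact penalty exists with $k=0$.

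## 3 Quadratic Penalty Functions with Few Additional Variables

From now on, $D=D_1\times\dots\times D_n$ with $D_i\subset\mathbb Z$ and $|D_i|=m\ge3$. For a finite set $E\subset\mathbb Z$ with at least two elements, define

$$\psi_E(\xi)=\max\{(a+a')\xi-aa':\ a<a'\text{ consecutive elements of }E\}.$$

Since $(a+a')\xi-aa'-\xi^2=(\xi-a)(a'-\xi)$ and $a'-a\ge1$, we have

$$\psi_E(\xi)=\xi^2\ \text{ on }E,\qquad \psi_E(\xi)-\xi^2\ge\tfrac12\operatorname{dist}(\xi,E)\ \text{ on }\operatorname{conv}E. \tag{4}$$

An affine upper bound on a sum of $s$ functions $\psi_{D_i}(x_i)$ amounts to $(m-1)^s$ linear inequalities.

We first record what the standard lifting to a paraboloid gives.

**Proposition 1** *For every such $D$ and $1\le k\le n$,*

$$\rho(D,k)\le k(m-1)^{\lceil n/k\rceil}+k+2n.$$

**Proof.** Split the indices into blocks $S_1,\dots,S_k$ of size at most $\lceil n/k\rceil$. Define $Q$ by $x\in\operatorname{conv}D$ and

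$$\sum_{i\in S_h}\psi_{D_i}(x_i)\le y_h\le\max_{z\in D}\|z\|^2,\qquad h=1,\dots,k.$$

By (4), Lemma 1 applies to $\Phi=\sum_h y_h-\|x\|^2$. □

This construction spends one variable on each block. When the values are consecutive integers, the squared norm of a block takes few values. Two variables can then carry the squared norms of many blocks.

**Proposition 2** *Let $D=\{0,\dots,m-1\}^n$ and $2\le k\le n$. Put $p=\lfloor k/2\rfloor$ and $t=\lceil\sqrt{n/p}\,\rceil$. Then*

$$\rho(D,k)\le 2n\,(tm^3)^t, \tag{5}$$

*and a reformulation within this bound has a concave quadratic penalty.*

**Proof.** Write $\psi=\psi_{\{0,\dots,m-1\}}$, $M=tm^2$ and $N=M^t$. For $j\in E=\{0,\dots,N-1\}$, let $j_0,\dots,j_{t-1}$ be the digits of $j$ in base $M$.

Split the indices into $p$ groups of size at most $t^2$. We describe the construction for one group. Split it into blocks $S_0,\dots,S_{t-1}$ of size at most $t$, possibly empty. Introduce two variables $u,v$ and the constraints

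$$0\le x_i\le m-1,\qquad 0\le u\le N-1,\qquad \psi_E(u)\le v\le N^2, \tag{6}$$

$$\sum_{i\in S_h}\psi(x_i)\le j_h+M\,(v-2ju+j^2),\qquad 0\le h<t,\quad j\in E. \tag{7}$$

The penalty term of the group is the concave quadratic function

$$\Phi(x,u,v)=u+4N(v-u^2)-\sum_{h=0}^{t-1}M^h\sum_{i\in S_h}x_i^2. \tag{8}$$

We verify the two assumptions of Lemma 1.

(i) Let $(x,u,v)$ satisfy (6) and (7). Put $\delta=v-u^2$, and let $j\in E$ be nearest to $u$. By (4), $|u-j|\le2\delta$. Since $|u-j|\le1/2$, we also have $(u-j)^2\le\delta$, and so

$$v-2ju+j^2=\delta+(u-j)^2\le2\delta.$$

Multiplying (7) for this $j$ by $M^h$ and summing over $h$, we get

$$\sum_hM^h\sum_{i\in S_h}\psi(x_i)\ \le\ j+2\delta\sum_{h=1}^{t}M^h\ \le\ u+2\delta\sum_{h=0}^tM^h\ \le\ u+4N\delta.$$

Therefore, again by (4),

$$\Phi\ \ge\ \sum_hM^h\sum_{i\in S_h}\big(\psi(x_i)-x_i^2\big)\ \ge\ \frac12\sum_h\sum_{i\in S_h}\operatorname{dist}(x_i,D_i).$$

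(ii) Let $z\in D$. The integers $s_h=\sum_{i\in S_h}z_i^2$ are smaller than $M$. Put $u=\sum_hM^hs_h$ and $v=u^2$. Then (6) holds. For $j=u$, (7) holds with equality. For $j\ne u$, its right-hand side is at least $M>s_h$. Finally, $\Phi(z,u,v)=0$.

Hence the sum of the terms (8) over all groups satisfies the assumptions of Lemma 1. It uses $2p\le k$ additional variables, and the number of inequalities is at most

$$2n+p(N+2)+ptNm^t.$$

Since $p\le n/2$ and $N\ge9$, the first two terms add up to at most $nN\le nNm^t/3$. Also, $pt\le\sqrt{np}+p\le5n/4$. The total is thus at most $2nNm^t$, which is (5). □

## 4 A General Bound on the Integer Vertices of a Polyhedron

In this section we show that a polyhedron with few facets has few vertices in a large grid. A *convex lattice set* is a finite set $G=K\cap\mathbb Z^n$, where $K$ is convex and not necessarily closed. Its dimension is that of its affine hull. We set

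$$c=4n^{7/2}.$$

Let $K\subset\mathbb R^d$ be a convex body. Its *lattice width* is the minimum of $\max_Ka^\top x-\min_Ka^\top x$ over $a\in\mathbb Z^d\setminus\{0\}$. Its *covering radius* $\mu$ is the least number such that $\mu K+\mathbb Z^d=\mathbb R^d$. We use two known results.

- The Flatness Theorem [2, Section VII.8]: if $K$ contains no integer point, then its lattice width is at most $d^{5/2}$.
- The estimates of [7, Proposition 1.6], the first of which is also credited there to Dadush: $|K\cap\mathbb Z^d|\le(1+\mu)^d\operatorname{vol}K$ and, if $\mu\le1$, then $|\operatorname{int}K\cap\mathbb Z^d|\ge(1-\mu)^d\operatorname{vol}K$.

**Lemma 2** *Let $G\subset\mathbb Z^n$ be a convex lattice set of dimension $d\ge1$. There is a positive integer $s$ such that:*

*(i) $G$ can be partitioned into at most $s$ convex lattice sets of dimension less than $d$;*

*(ii) at most $(c/s)|G|$ points of $G$ lie on the relative boundary of $\operatorname{conv}G$.*

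**Proof.** Identify the integer points of the affine hull of $G$ with $\mathbb Z^d$ by an affine bijection. Then $K=\operatorname{conv}G$ is a convex body with $K\cap\mathbb Z^d=G$, and its lattice width $\omega$ is a positive integer. Put $s=\omega+1\le2\omega$. The level sets of an integer linear form attaining the width give (i).

If $\nu>d^{5/2}/\omega$, the Flatness Theorem shows that every translate of $-\nu K$ contains an integer point. Hence $\mu\le d^{5/2}/\omega$. If $\mu\le1$, the fraction of points of $G$ on the boundary of $K$ is at most

$$1-\Big(\frac{1-\mu}{1+\mu}\Big)^d\le2d\mu.$$

The bound $2d\mu$ is trivial if $\mu>1$. Since $2d\mu\le 2d^{7/2}/\omega\le c/s$, (ii) follows. □

We shall repeatedly use the following consequence of concavity. For $g_1,\dots,g_N\ge0$ and $0<\lambda<1$,

$$\sum_{j=1}^Ng_j^{1-\lambda}\le N^\lambda\Big(\sum_{j=1}^Ng_j\Big)^{1-\lambda}. \tag{9}$$

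**Theorem 2** *Let $P\subset\mathbb R^n$ be a polyhedron described by $r\ge1$ inequalities. Let $G\subset P$ be a convex lattice set, and let $V$ be the set of vertices of $P$ that lie in $G$. Then, for every $\lambda\in(0,1)$,*

$$|V|\le\big(c\,r^\lambda\big)^{\lambda n}\,|G|^{1-\lambda}. \tag{10}$$

*Moreover,*

$$|V|\le\tfrac14|G|+(4c)^n. \tag{11}$$

**Proof.** Put $\Gamma=cr^\lambda$. Keeping $P$ fixed, we prove $|V|\le\Gamma^{\lambda d}|G|^{1-\lambda}$ by induction on the dimension $d$ of $G$. This is clear if $|G|\le1$. Let $d\ge1$, and take $s$ from Lemma 2. There are two cases.

1. $s\le\Gamma$. Apply the induction hypothesis to the parts given by Lemma 2(i). By (9),

$$|V|\le\Gamma^{\lambda(d-1)}s^\lambda|G|^{1-\lambda}\le\Gamma^{\lambda d}|G|^{1-\lambda}.$$

2. $s>\Gamma$. Let $J$ index the inequalities of $P$ that are not active on the whole of $G$. For $j\in J$, let $G_j$ be the set of points of $G$ at which $j$ is the first active index in $J$.

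   Each $G_j$ is cut out of $G$ by one equation and some strict inequalities, so it is a convex lattice set. It lies in a proper face of $\operatorname{conv}G$, so its dimension is less than $d$. The sets $G_j$ are disjoint, and Lemma 2(ii) gives

$$\sum_{j\in J}|G_j|\le(c/s)|G|\le r^{-\lambda}|G|.$$

   A vertex of $P$ is determined by its active inequalities, and $G$ has at least two points. Hence the sets $G_j$ cover $V$. By the induction hypothesis and (9),

$$|V|\le\Gamma^{\lambda(d-1)}\,r^\lambda\big(r^{-\lambda}|G|\big)^{1-\lambda}=\Gamma^{\lambda(d-1)}\,r^{\lambda^2}|G|^{1-\lambda}\le\Gamma^{\lambda d}|G|^{1-\lambda}.$$

This proves (10).

For (11), we show $|V|\le|G|/4+(4c)^d$ by the same induction. The case $|G|\le 1$ is again clear. If $s\le4c$, sum the induction hypothesis over the parts given by Lemma 2(i). If $s>4c$, note that $V$ lies on the relative boundary of $\operatorname{conv}G$, so that $|V|\le|G|/4$. □

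**Remark** Let $m\ge c^2$ and $a\ge1$. Taking $\lambda=1/(4a)$ in (10) shows that a polyhedron described by at most $m^a$ inequalities has at most

$$m^{\,n-n/(16a)}$$

vertices in $\{0,\dots,m-1\}^n$. Andrews' bound $O_n(m^{n(n-1)/(n+1)})$ ignores the number of facets and saves less than $2$ in the exponent.

The order $n/a$ of our saving cannot be improved. Let $b$ divide $n$, and let $s$ be the most frequent value of $\|z\|^2$ on $\{0,\dots,m-1\}^b$. In the box $[0,m-1]^n$, impose $\sum_{i\in S}\psi(x_i)\le s$ on each of $n/b$ disjoint blocks $S$ of size $b$. This takes at most $m^{b+1}$ inequalities. By (4), the polytope lies in a product of balls of radius $\sqrt s$, and it contains all grid points on the product of their spheres. These points are therefore vertices, and their number is at least $m^n/(bm^2)^{n/b}\ge m^{n-3n/b}$.

## 5 Lower Bounds for Smooth Penalty Functions

We now combine Theorems 1 and 2. The next lemma eliminates the additional variables. It uses the Upper Bound Theorem [13] in the following form: a polytope of dimension at most $k$ described by $r$ inequalities has at most $2r^{\lfloor k/2\rfloor}$ vertices.

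**Lemma 3** *Let $k\ge 1$ and $r=\rho(D,k)$. There are at most $r^k$ polyhedra $P_I\subset\mathbb R^n$, each described by $r$ inequalities, and convex sets $K_I\subset P_I$, such that:*

*(i) for every $z\in D$ there is $I$ such that $z\in K_I$ and $z$ is a vertex of $P_I$;*

*(ii) every point of $\mathbb R^n$ lies in at most $2r^{\lfloor k/2\rfloor}$ of the sets $K_I$.*

**Proof.** Let $Q=\{(x,y):Ax+By\le b\}$ attain $\rho(D,k)$. Both bounds are nondecreasing in $k$, so we may assume that $y\in\mathbb R^k$.

Call a set $I$ of $k$ rows a *basis* if $B_I$ is nonsingular. There are at most $r^k$ bases, and we fix an order on them. Define

$$y_I(x)=B_I^{-1}(b_I-A_Ix),\qquad P_I=\{x:(x,y_I(x))\in Q\}.$$

The map $x\mapsto(x,y_I(x))$ is an affine bijection from $P_I$ onto a face of $Q$.

Let $K_I$ consist of the points $x\in P_I$ for which $I$ is the first basis whose rows are all active at $(x,y_I(x))$. An inequality that is active at an inner point of a segment in $Q$ is active at both ends. Hence $K_I$ is convex.

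By Theorem 1, each $z\in D$ has a vertex $(z,y)$ of $Q$ above it. The active rows of $(A\ B)$ have rank $n+k$, so they contain a basis. The first such basis gives (i).

If $x\in K_I$, then $y_I(x)$ is a vertex of the polytope $\{y:By\le b-Ax\}$, and this vertex determines $I$. The Upper Bound Theorem gives (ii). □

**Theorem 3** *Let $D=\{0,\dots,m-1\}^n$, with $m\ge3$, and let $c=4n^{7/2}$.*

*a) For one additional variable,*

$$\tfrac12\Big(\frac m{4c}\Big)^n\le\rho(D,1)\le(m-1)^n+2n+1.$$

*b) For $2\le k\le n$,*

$$\rho(D,k)\ge\Big(\frac m{2c}\Big)^{\frac25\sqrt{n/k}}.$$

*c) For $2\le k\le n$ and $m\ge64n^7$,*

$$m^{\frac15\sqrt{n/k}}\le\rho(D,k)\le m^{9\sqrt{n/k}}.$$

**Proof.** Let $r=\rho(D,k)$ and $p=\lfloor k/2\rfloor$. With the notation of Lemma 3, each $G_I=K_I\cap D$ is a convex lattice set. Let $V_I$ be the set of vertices of $P_I$ in $G_I$. Then

$$m^n\le\sum_I|V_I|,\qquad\sum_I|G_I|\le2r^pm^n, \tag{12}$$

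and each sum has at most $r^k$ terms.

a) Here $p=0$. By (11) and (12), $m^n\le m^n/2+r(4c)^n$, which is the lower bound. The upper bound is Proposition 1.

b) By (10), (9) and (12), for every $\lambda\in(0,1)$,

$$m^n\le(cr^\lambda)^{\lambda n}\sum_I|G_I|^{1-\lambda}\le(cr^\lambda)^{\lambda n}\,r^{k\lambda}\,(2r^pm^n)^{1-\lambda}.$$

Dividing by $m^{n(1-\lambda)}$ and raising to the power $1/\lambda$, we obtain

$$m^n\le c^n\,2^{1/\lambda-1}\,r^{\lambda n+p/\lambda+k-p}.$$

Choose $\lambda=\sqrt{p/n}$. Then $1/\lambda\le n$, and so

$$\Big(\frac m{2c}\Big)^n\le r^{\,2\sqrt{np}+k-p}.$$

Since $p\le k/2$ and $k\le n$, the last exponent is at most $(\sqrt2+1)\sqrt{nk}\le\frac52\sqrt{nk}$. This proves b).

c) The assumption reads $m\ge4c^2$. Hence $m/(2c)\ge\sqrt m$, and b) gives the lower bound.

For the upper bound we use (5). We have $2n\le m^{1/6}$ and $t\le n\le m^{1/7}$. Since $p\ge k/3$, we also have $t\le(\sqrt3+1)\sqrt{n/k}$. Therefore

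$$\log_m\rho(D,k)\le\tfrac16+\tfrac{22}7(\sqrt3+1)\sqrt{n/k}\le9\sqrt{n/k}.\qquad\square$$

We turn to non-uniform sets of values. For fixed $n$, the real grids of [6] contain only $O(\log^{n-1}m)$ points in convex position. The following variant has a larger power of the logarithm, but it uses integer values and is explicit in $n$.

**Lemma 4** *Let $m\ge3$ and $\ell=\lceil\log_2m\rceil$. There are sets $D_1,\dots,D_n\subset\mathbb Z$, of $m$ elements each, such that no polyhedron in $\mathbb R^n$ has more than $(22n\ell^2)^n$ vertices in $D$.*

**Proof.** Call the pairs $(i,j)$, with $1\le i\le n$ and $1\le j\le\ell$, *positions*, and call $i$ the *row* of $(i,j)$. Choose positive multiples $\theta_{ij}$ of $n\ell$ such that no nonempty sum $\sum\pm\theta_{ij}$ over at most $2n$ distinct positions vanishes. They can be chosen one at a time, since each has to avoid only finitely many values. Every such sum then has absolute value at least $n\ell$.

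Let $D_i$ consist of any $m$ of the $2^\ell$ distinct integers

$$\sum_{j=1}^\ell\beta_{ij}2^{\theta_{ij}},\qquad\beta_{ij}\in\{0,1\}.$$

A point of $D$ is thus identified with its array of bits $\beta_{ij}$.

Let $V$ be the set of vertices of a polyhedron that lie in $D$. Each $z\in V$ is the unique maximum point of $w^\top x$ on $V$ for all $w$ in a nonempty open set. For $w$ with nonzero entries, write $w_i=\sigma_i2^{\eta_i}$ with $\sigma_i=\pm1$, and call $\tau_{ij}=\eta_i+\theta_{ij}$ the *level* of $(i,j)$. On $D$ we have

$$w^\top x=\sum_{i,j}\sigma_i2^{\tau_{ij}}\beta_{ij}.$$

The equations $\tau_{ij}-\tau_{i'j'}=1$, $i\ne i'$, define at most $n^2\ell^2$ hyperplanes in the space of $\eta$. The number of open cells that they form is at most

$$\sum_{h=0}^n\binom{n^2\ell^2}{h}\le(2.72\,n\ell^2)^n.$$

For each $z\in V$, fix a vector $w$ as above with $\eta$ in an open cell. For every ordered pair of positions, the cell determines whether the first level exceeds the second by more than $1$.

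Join two positions if their levels differ by at most $1$. Call a connected component with at least two positions a *cluster*. We claim that the number $q$ of positions lying in clusters is less than $2n$.

To see this, form a bipartite multigraph on the rows and the clusters, in which each of the $q$ positions is an edge between its row and its cluster. Suppose that it contains a cycle, possibly of length two. The cycle has at most $2n$ edges. In the alternating sum of their levels the terms $\eta_i$ cancel, so this sum has absolute value at least $n\ell$. On the other hand, the two edges at a cluster $C$ contribute at most $|C|-1$ in absolute value, so the sum is less than $n\ell$ in absolute value. Hence the multigraph is a forest. It has at most $n+q/2$ nodes, so $q<n+q/2$, and the claim follows.

Associate with $z\in V$ the signs $\sigma$, the cell of $\eta$, and the bits of $z$ at the positions in clusters. Suppose that two distinct points $z,z'$, with vectors $w,w'$, have the same data. Then they differ only at positions outside the clusters. The levels of these positions are more than $1$ apart, and they have the same order for $w$ and $w'$. Thus each of their weights $2^{\tau_{ij}}$ exceeds the sum of all the lower ones.

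The highest position at which $z$ and $z'$ differ therefore gives the same sign to $w^\top(z-z')$ and to $w'^\top(z-z')$. This is impossible, since the first is positive and the second is negative. We conclude that

$$|V|\le2^n\,(2.72\,n\ell^2)^n\,4^n\le(22n\ell^2)^n.\qquad\square$$

**Theorem 4** *For the sets of Lemma 4 and $1\le k\le n$,*

$$\Big(\frac{m}{22n\lceil\log_2m\rceil^2}\Big)^{n/k}\le\rho(D,k)\le k(m-1)^{\lceil n/k\rceil}+k+2n.$$

*In particular, if $n$ is fixed and $k$ divides $n$, the largest value of $\rho(D,k)$ over all products of $n$ sets of $m$ integers is $m^{n/k+o(1)}$ as $m\to\infty$.*

**Proof.** Lemma 3(i) and Lemma 4 give $m^n\le\rho(D,k)^k(22n\ell^2)^n$. The upper bound is Proposition 1, which holds for all such products. □

**Remark II** The square-root law does not extend to $k$ much larger than $n$. Let $D=\{0,\dots,m-1\}^n$ with $m=q^t$ and $q\ge3$, and let $k=(2t-1)n$. Apply Proposition 1, with blocks of size one, to the $nt$ digits of $x$ in base $q$. Then replace the lowest digits by $x$ through a linear change of variables. By Theorem 1, this gives $\rho(D,k)\le nt(q+2)$. The Upper Bound Theorem gives $m^n\le2\rho(D,k)^{nt}$, and hence $\rho(D,k)\ge q/2$.

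**Remark III** The lower bounds allow any differentiable penalty and any real coefficients, but they require the added constraints to be linear. Indeed, take one bounded variable $y$, the box $x\in\operatorname{conv}D$, and the $n(m-1)$ convex quadratic constraints

$$y\ge\|x\|^2+(x_i-a)(a'-x_i),\qquad a<a'\text{ consecutive in }D_i.$$

If the bounds on $y$ are wide enough, Lemma 1 applies to $\Phi=y-\|x\|^2$.

**Remark IV** Proposition 2 holds for every $m\ge3$, whereas the lower bound in Theorem 3 b) is informative only for $m>8n^{7/2}$. We do not determine $\rho(D,k)$ for small ranges such as $m=3$, nor the best constant in the exponent of (1).

## References

[1] Andrews G. E., *A lower bound for the volume of strictly convex bodies with many boundary lattice points.* Transactions of the American Mathematical Society, Vol. 106, pp. 270-279, 1963.

[2] Barvinok A., *A Course in Convexity.* American Mathematical Society, Providence, 2002.

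[3] Behrend F. A., *On sets of integers which contain no three terms in arithmetical progression.* Proceedings of the National Academy of Sciences, Vol. 32, pp. 331-332, 1946.

[4] Bertsekas D. P., *Necessary and sufficient conditions for a penalty method to be exact.* Mathematical Programming, Vol. 9, pp. 87-99, 1975.

[5] Blair C. E., Jeroslow R. G., *An exact penalty method for mixed-integer programs.* Mathematics of Operations Research, Vol. 6, pp. 14-18, 1981.

[6] De Carufel J.-L., Dumitrescu A., Meulemans W., Ophelders T., Pennarun C., Tóth C. D., Verdonschot S., *Convex polygons in Cartesian products.* arXiv:1812.11332.

[7] Freyer A., Lucas E., *Interpolating between volume and lattice point enumerator with successive minima.* arXiv:2105.13090.

[8] Giannessi F., Niccolucci F., *Connections between nonlinear and integer programming problems.* Symposia Mathematica, Vol. 19, pp. 161-176, 1976.

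[9] Håstad J., *Computational Limitations of Small-Depth Circuits.* MIT Press, Cambridge, 1987.

[10] Huchette J., Vielma J. P., *A mixed-integer branching approach for very small formulations of disjunctive constraints.* arXiv:1709.10132.

[11] Lenstra H. W., *Integer programming with a fixed number of variables.* Mathematics of Operations Research, Vol. 8, pp. 538-548, 1983.

[12] Lucidi S., Rinaldi F., *Exact penalty functions for nonlinear integer programming problems.* Technical Report n. 10, Dipartimento di Informatica e Sistemistica, Sapienza Università di Roma, 2009.

[13] McMullen P., *The maximum numbers of faces of a convex polytope.* Mathematika, Vol. 17, pp. 179-184, 1970.

[14] Raghavachari M., *On connections between zero-one integer programming and concave programming under linear constraints.* Operations Research, Vol. 17, pp. 680-684, 1969.
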